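# One Inequality for the Stability and Continuity of Barcode Vectorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

A persistence barcode can be turned into a number by summing a function over its points. The two main theorems of Hofer, Kwitt and Niethammer (2019) concern such sums for functions that vanish on the diagonal. A Lipschitz function gives a 1-Wasserstein stable sum, and a continuous function bounded by a multiple of the $p$-th power of the distance to the diagonal gives a $p$-Wasserstein continuous sum. We derive both theorems, for every ground metric and with the original stability constant, from one inequality whose proof is a single display. The idea, adapted from weak duality in optimal transport, is to measure at each point how far the function is from satisfying a Hölder bound, and to sum this defect over the barcode. The proof needs no optimal matching, no sequence of barcodes and no partition of a matching. The same argument identifies exactly which sums are continuous on finite barcodes, and it extends to persistence measures.

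**Keywords:** Persistent homology, barcodes, vectorization, Wasserstein distance, stability

## 1. Introduction

Persistent homology describes the shape of data by a *barcode*, a multiset of birth-death pairs. Most learning algorithms expect vectors, so a barcode $\mathcal D$ is often replaced by a few numbers of the form $\sum_{x\in\mathcal D}s(x)$. These numbers should change little when $\mathcal D$ moves little in a Wasserstein distance. Continuity of $s$ does not ensure this, because a barcode close to $\mathcal D$ may have arbitrarily many extra points near the diagonal.

Hofer et al. (2019) give two sufficient conditions, which they name as their main results. Their Theorem 12 says that a Lipschitz $s$ yields 1-Wasserstein stability, and follows by summing the Lipschitz bound along a matching. Their Theorem 13 says that a growth condition yields $p$-Wasserstein continuity, and has a separate, considerably longer proof.

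**Contributions.** We prove both theorems by the one summation that was previously used for stability alone. To $s$ we attach a function $g_r\ge 0$, its *defect* at scale $r$, and show that
$$
|s(\mathcal D)-s(\mathcal E)|\le g_r(\mathcal D)+\kappa r^p
\qquad\text{whenever } \mathrm w_p^\delta(\mathcal D,\mathcal E)<r ,
$$
provided that $g_r$ vanishes on the diagonal. Each hypothesis is then a statement about $g_r$. The Lipschitz condition makes it zero everywhere, the growth condition makes it zero on the diagonal, and continuity makes it tend to zero pointwise. The theorems are due to Hofer et al., and the defect is a variant of a standard device in optimal transport. Our contribution is the proof that results from combining the two.

**Organization.** Definitions are fixed in Section 2, and earlier proofs are reviewed in Section 3. Section 4 contains the complete proof. Section 5 gives two extensions, on which that proof does not depend, and Section 6 compares the arguments.

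## 2. Background

No homology is needed below, only barcodes and their distances.

**Barcodes.** Write
$$
\Omega=\{(b,d)\in\mathbb R^2:d>b\},\qquad \Delta=\{(t,t):t\in\mathbb R\},\qquad X=\Omega\cup\Delta .
$$
Throughout, $\delta$ is an arbitrary metric on $\mathbb R^2$ and $p\in[1,\infty)$. Continuity on $X$ refers to $\delta$, as it does in the proofs of Hofer et al. (2019). A *barcode* is a finite multiset in $\Omega$, and $\mathbb D$ is the set of barcodes.

**Definition 1 (Matching, Wasserstein distance)** *A* matching *between $\mathcal D,\mathcal E\in\mathbb D$ is a finite list of pairs $(x_i,y_i)\in X\times X$ such that, counting multiplicities, the $x_i$ outside $\Delta$ form $\mathcal D$ and the $y_i$ outside $\Delta$ form $\mathcal E$. Taking the infimum over matchings, we set*
$$
\mathrm w_p^\delta(\mathcal D,\mathcal E)=\inf\Big(\sum_i\delta(x_i,y_i)^p\Big)^{1/p}.
$$

**Remark 2** *This is the distance of Hofer et al. (2019, Definitions 4 and 5). They record a matching as a multiset of pairs, and we list each pair as often as it occurs. They also exclude pairs in $\Delta\times\Delta$. Deleting such pairs never raises the cost, so the infimum is the same.*

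**Sums over barcodes.** The objects of study are the following.

**Definition 3 (Structure element, induced mapping)** *A function $f$ on $X$ that vanishes on $\Delta$* induces *the mapping $f(\mathcal D)=\sum_{x\in\mathcal D}f(x)$ on $\mathbb D$, where points count with multiplicity. A* structure element *is a continuous function $s:X\to\mathbb R$ that vanishes on $\Delta$.*

In Hofer et al. (2019), $s=s_\theta$ carries a learnable parameter. Both theorems concern a fixed $\theta$, so we omit it. Since diagonal entries contribute zero, every $f$ as in Definition 3 and every matching between $\mathcal D$ and $\mathcal E$ satisfy
$$
f(\mathcal D)=\sum_i f(x_i),\qquad f(\mathcal E)=\sum_i f(y_i). \tag{1}
$$

## 3. Related work

Earlier arguments treat stability and continuity separately. We review each in turn and then name the sources of our method.

**Stability.** Summing a Lipschitz bound along a matching is standard. It appears for particular representations in Reininghaus et al. (2015) and Adams et al. (2017). Bubenik and Elchesen (2022) express it as a universal property of the Wasserstein distance, and they also write matchings as lists padded with diagonal points. Divol and Polonik (2019, Theorem 3.1) obtain quantitative bounds for general $p$ when $s$ is a Lipschitz function times a suitable differentiable weight. That assumption does not cover all continuous $s$ satisfying the growth condition.

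**Continuity.** We know of two earlier proofs of the continuity theorem.

Hofer et al. (2019) take a convergent sequence of barcodes and choose an optimal matching for each term. They partition each matching according to whether a pair starts on the diagonal. One part is bounded by a cardinality times a maximum, the other by the growth condition. This is the closest work to ours and the simplest earlier proof known to us.

Divol and Lacombe (2021, Proposition 5.1) characterize the continuous linear representations of persistence *measures* when the ground metric is a $q$-norm. They use their Theorem 3.4, which builds on Figalli and Gigli (2010) and describes Wasserstein convergence through vague convergence and total persistence.

**Envelopes and weak duality.** Expressions such as $\sup_y\big(s(y)-\lambda\delta(x,y)^p\big)$ are known, up to signs, as $c$-transforms or Moreau–Yosida envelopes (see Villani, 2009). Gao and Kleywegt (2016, Proposition 1) use them to bound an expectation over a Wasserstein ball of probability measures. Lemma 5 below is a localized, two-sided analogue of that bound. Potentials that vanish on the boundary also occur in optimal partial transport (Figalli and Gigli, 2010; Che, 2024, Proposition 4.1). We borrow this idea, but invoke none of these results.

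## 4. Stability and continuity of the induced mapping

**Motivation.** A bound $|s(x)-s(y)|\le\kappa\,\delta(x,y)^p$ could simply be summed along a matching. For $p>1$ and a norm metric, however, only constant functions satisfy it. Allowing a constant error does not help, since a matching can be arbitrarily long. We therefore allow an error that depends on $x$ and vanishes on $\Delta$. By Eq. (1), its total is the same for every matching that starts from $\mathcal D$.

### 4.1. The defect inequality

We take the smallest such error at a given scale.

**Definition 4 (Defect)** *For a structure element $s$ and a constant $\kappa\ge0$, the* defect *at scale $r>0$ is*
$$
g_r(x)=\sup_{y\in X,\ \delta(x,y)<r}\Big(|s(x)-s(y)|-\kappa\,\delta(x,y)^p\Big),\qquad x\in X .
$$

The choice $y=x$ shows that $g_r(x)\in[0,\infty]$.

**Lemma 5** *If $g_r$ vanishes on $\Delta$ and $\mathrm w_p^\delta(\mathcal D,\mathcal E)<r$, then*
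$$
|s(\mathcal D)-s(\mathcal E)|\le g_r(\mathcal D)+\kappa r^p . \tag{2}
$$

**Proof** Take a matching with $\sum_i\delta(x_i,y_i)^p<r^p$. Every $\delta(x_i,y_i)$ is then less than $r$, so Eq. (1), applied to $s$ and to $g_r$, gives
$$
|s(\mathcal D)-s(\mathcal E)|
\le\sum_i|s(x_i)-s(y_i)|
\le\sum_i\big(g_r(x_i)+\kappa\,\delta(x_i,y_i)^p\big)
\le g_r(\mathcal D)+\kappa r^p . \qquad\blacksquare
$$

### 4.2. The two theorems

**Theorem 6 (Stability; Hofer et al., 2019, Theorem 12)** *If a structure element $s$ is $K$-Lipschitz for $\delta$, then*
$$
|s(\mathcal D)-s(\mathcal E)|\le K\,\mathrm w_1^\delta(\mathcal D,\mathcal E)\qquad\text{for all }\mathcal D,\mathcal E\in\mathbb D .
$$

**Proof** With $p=1$ and $\kappa=K$, the defect is identically zero. Let $r\downarrow\mathrm w_1^\delta(\mathcal D,\mathcal E)$ in Eq. (2). ∎

**Theorem 7 (Continuity; Hofer et al., 2019, Theorem 13)** *If a structure element $s$ satisfies, for some $\kappa>0$,*
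$$
|s(x)|\le\kappa\,\delta(x,y)^p\qquad\text{for all }x\in\Omega,\ y\in\Delta , \tag{3}
$$
*then its induced mapping is $\mathrm w_p^\delta$-continuous on $\mathbb D$.*

**Proof** By Eq. (3) and $s|_\Delta=0$, every $g_r$ vanishes on $\Delta$. By continuity of $s$, we have $g_r(x)\to0$ as $r\downarrow0$ for each $x$. Since $\mathcal D$ is finite, the right side of Eq. (2), which does not involve $\mathcal E$, tends to zero with $r$. This is continuity at $\mathcal D$. ∎

## 5. Extensions

The proof of both theorems is complete. We now show that the method also gives more than the original statements.

### 5.1. The exact condition for finite barcodes

Only small $r$ matter in the proof of Theorem 7, so Eq. (3) is needed only near the diagonal. In that form it is also necessary.

**Proposition 8** *Let $s:X\to\mathbb R$ vanish on $\Delta$. Its induced mapping is $\mathrm w_p^\delta$-continuous on $\mathbb D$ if and only if $s$ is continuous and there are $\kappa,\eta>0$ such that*
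$$
|s(x)|\le\kappa\,\delta(x,y)^p\qquad\text{for all }x\in\Omega,\ y\in\Delta\text{ with }\delta(x,y)<\eta .
$$

**Proof** See Appendix A.1.

For example, with a norm metric, $s(b,d)=(d-b)^2$ induces a $\mathrm w_1^\delta$-continuous mapping on $\mathbb D$, although it violates Eq. (3) for $p=1$. On the larger space of persistence measures, the global bound is necessary (Divol and Lacombe, 2021, Proposition 5.1).

The necessity proof repeats one point many times, as in the instability arguments of Reininghaus et al. (2015) and Hofer et al. (2019). Similar local growth conditions are classical for superposition operators on sequence spaces (see Appell and Zabrejko, 1990).

### 5.2. From barcodes to measures

Finiteness of $\mathcal D$ served to pass from $g_r(x)\to0$ to $g_r(\mathcal D)\to0$. With a global version of the defect, dominated convergence does the same for measures.

Let $\delta$ come from a norm, and put $a(x)=\inf_{y\in\Delta}\delta(x,y)$. Let $\mathcal M^p$ be the set of Borel measures $\mu$ on $\Omega$ with $\int a^p\,d\mu<\infty$. A *plan* between $\mu,\nu\in\mathcal M^p$ is a Borel measure $\pi$ on $X\times X$ whose marginals restrict to $\mu$ and $\nu$ on $\Omega$. Define $\mathrm{OT}_p(\mu,\nu)^p$ as the infimum of $\int\delta^p\,d\pi$ over plans.

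**Proposition 9 (Sufficiency in Divol and Lacombe, 2021, Proposition 5.1)** *Let $s$ be a continuous map from $X$ to a Banach space, with $\|s\|\le\kappa a^p$ for some $\kappa>0$. Then $\mu\mapsto\int s\,d\mu$ is $\mathrm{OT}_p$-continuous on $\mathcal M^p$.*

**Proof** See Appendix A.2.

## 6. Discussion

We close by stating what has become simpler and what is unchanged.

**Length and structure.** The earlier stability proof was already about as short as possible. The gain is that continuity now follows from the same display. The sequence of barcodes, the partition of each matching and the two separate estimates are all gone, and the only limit needed for continuity is that of $g_r(x)$ at a fixed point $x$. Listing the pairs also reduces the rearrangement lemma of Hofer et al. (2019, Lemma 11) to Eq. (1), although that saving is only notational. The inputs are still continuity at the points of $\mathcal D$ and growth at the diagonal, and Proposition 8 shows that neither can be dropped.

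**Prerequisites.** Section 4 cites no result in its proofs and uses the triangle inequality of neither $\delta$ nor $\mathrm w_p^\delta$. Even for measures, the argument needs no vague convergence, compactness or existence of optimal plans.

**Optimal matchings.** Both original proofs choose a matching that attains the distance. For a general ground metric, none need exist. Let
$$
\psi(b,d)=\big(e^b-(d-b),\,d-b\big),\qquad \delta(x,y)=\|\psi(x)-\psi(y)\|_2 .
$$
This metric induces the usual topology, and $\delta\big((0,1),(t,t)\big)=\sqrt{1+e^{2t}}$. Hence $\mathrm w_p^\delta(\{(0,1)\},\emptyset)=1$, and no matching attains this value. The original proofs are easily repaired with nearly optimal matchings. In Lemma 5 the issue does not arise.

## Appendix A. Proofs for Section 5

### A.1. Proof of Proposition 8

**Proof** Under the stated conditions, $g_r$ vanishes on $\Delta$ for $r\le\eta$, and the proof of Theorem 7 applies.

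Conversely, suppose that the induced mapping is continuous. Put $\mathcal D_x=\{x\}$ for $x\in\Omega$ and $\mathcal D_x=\emptyset$ for $x\in\Delta$. Then $s(x)=s(\mathcal D_x)$ and $\mathrm w_p^\delta(\mathcal D_x,\mathcal D_y)\le\delta(x,y)$, so $s$ is continuous.

Continuity at $\emptyset$ gives an $\eta>0$ such that $|s(\mathcal E)|\le1$ whenever $\mathrm w_p^\delta(\mathcal E,\emptyset)\le\eta$. Let $x\in\Omega$ and $y\in\Delta$ with $t=\delta(x,y)<\eta$. Let $\mathcal E$ consist of
$$
n=\lfloor(\eta/t)^p\rfloor\ge\tfrac12(\eta/t)^p
$$
copies of $x$. Matching each copy to $y$ shows that $\mathrm w_p^\delta(\mathcal E,\emptyset)\le n^{1/p}t\le\eta$. Therefore $|s(x)|\le1/n\le2\eta^{-p}t^p$. ∎

### A.2. Proof of Proposition 9

**Proof** The Bochner integrals exist because $s$ is continuous on a separable space and $\|s\|\le\kappa a^p$. Put $C=2^p\kappa$. For integers $L>C$, define
$$
h_L(x)=\sup_{y\in X}\Big(\|s(x)-s(y)\|-L\,\delta(x,y)^p\Big)\ge0 .
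$$
As a supremum of continuous functions, $h_L$ is lower semicontinuous and hence Borel. From $a(y)\le a(x)+\delta(x,y)$ and $(u+v)^p\le2^{p-1}(u^p+v^p)$, we get
$$
\|s(x)-s(y)\|-L\,\delta(x,y)^p\le C\,a(x)^p-(L-C)\,\delta(x,y)^p .
$$
Thus $h_L\le Ca^p$, and in particular $h_L$ vanishes on $\Delta$. Moreover, only points $y$ with $\delta(x,y)^p\le C\,a(x)^p/(L-C)$ matter in the supremum. Continuity of $s$ therefore gives $h_L(x)\to0$ as $L\to\infty$, and dominated convergence gives $\int h_L\,d\mu\to0$ for each $\mu\in\mathcal M^p$.

Now integrate $\|s(x)-s(y)\|\le h_L(x)+L\,\delta(x,y)^p$ against a plan between $\mu$ and $\nu$, and take the infimum over plans. Since $s$ and $h_L$ vanish on $\Delta$,
$$
\Big\|\int s\,d\mu-\int s\,d\nu\Big\|\le\int h_L\,d\mu+L\,\mathrm{OT}_p(\mu,\nu)^p .
$$
Let $\nu\to\mu$, and then let $L\to\infty$. ∎
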